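\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Evolution is Optimal: Tight Approximation Ratio and Polynomial Running Time of GSEMO on General Cover Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang et al.\ proved that the multi-objective evolutionary algorithm GSEMO approximates the minimum weight general cover problem when the utility function is submodular, up to an additive shift $p$, along an optimal solution. Their ratio is linear in the largest weight $W$ even for $p=0$, and their running time is pseudo-polynomial. We determine the best ratio attainable under their hypotheses for integer-valued functions. If all marginal profits are at most $d$, the same algorithm achieves $pW+H(d-p)$, where $H$ is the harmonic function, and any algorithm that improves this by a constant needs exponentially many evaluations. When the uncovered utility is rounded on a logarithmic scale, GSEMO finds an exactly feasible solution within a factor $1+\eps$ of this ratio, or of its real-valued analogue, in expected time polynomial in the number of elements, $1/\eps$ and the bit length of the utility values. With the original rounding it can need exponential time. For minimum connected dominating set in graphs of maximum degree $\delta_{\max}\geq 3$, we lower the ratio of GSEMO from $\ln\delta_{\max}+2$ to $\ln(\delta_{\max}-1)+0.98$.
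\end{abstract}

\section{Introduction}\label{sec:intro}

An evolutionary algorithm sees a problem only through the fitness of the solutions that it samples. For many covering problems this is enough to reproduce the guarantee of a greedy algorithm \cite{Crawford,Friedrich,Qian,Yu}. Zhang {\it et al.} \cite{Zhang} showed that the phenomenon extends to utility functions that are real-valued and not submodular. Their theorem leaves two questions. Is its approximation ratio the best that its hypotheses allow? Can the running time be polynomial when the utility function takes exponentially many values? This paper answers both questions, which concern the following problem.

\begin{definition}[minimum general cover problem (MinGC) \cite{Zhang}]
{\rm We are given a set $X$ of $n\geq2$ elements, weights $w\colon X\to[1,W]$, and a monotone nondecreasing \emph{utility function} $g\colon 2^X\to\mathbb R$ with $g(\emptyset)=0<g(X)$. A set $C\subseteq X$ is \emph{feasible} if $g(C)=g(X)$. The task is to find a feasible set minimizing $w(C)=\sum_{v\in C}w(v)$.}
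\end{definition}

Write $\Delta_vg(C)=g(C\cup\{v\})-g(C)$ for the \emph{marginal profit} of $v$. Let $C^*$ be an optimal solution, $\opt=w(C^*)$ and $k=|C^*|$, so that $k\le\opt$. The hypotheses of \cite{Zhang} are the following, where $p\geq0$.
\begin{itemize}
\item[(i)] Every infeasible set $C$ admits an element $v$ with $\Delta_vg(C)>0$.
\item[(ii)] Every infeasible set $C$ can be made feasible by adding distinct elements $v_1,\ldots,v_t$ of $C^*\setminus C$ such that
\[
\Delta_{v_i}g(C\cup\{v_1,\ldots,v_{i-1}\})\leq\Delta_{v_i}g(C)+p\qquad(1\le i\le t).
\]
\end{itemize}
They hold with $p=0$ for the \emph{minimum submodular cover problem} (MinSubmC) and with $p=1$ for the \emph{minimum connected dominating set problem} (MinCDS).

Let $\delta>0$ be a lower bound on all positive marginal profits, for instance the smallest of them. By the \emph{integer case} we mean that $g$ is integer-valued and $\delta=1$. Put
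\[
q=\frac p\delta,\qquad d=\max_{C,v}\frac{\Delta_vg(C)}{\delta},\qquad \beta=\left\lfloor\frac{g(X)}\delta\right\rfloor,\qquad \ell=1+\ln\beta .
\]
Condition (ii) always holds with $p=d\delta$, so we assume $q\le d$. The main theorem of \cite{Zhang} (Theorem 3.5 of the arXiv version) concerns the \emph{global simple evolutionary multi-objective optimizer} (GSEMO) \cite{Giel}. It states that in expected time $O(n\beta^2)$, GSEMO finds a set of utility greater than $g(X)-\delta$ with approximation ratio
\begin{equation}\label{eq:old-real}
\frac W\delta(p+1+2\delta)+\ln\frac{\beta\delta-(p+2\delta)\opt}{\opt-\delta},
\end{equation}
and that in the integer case the set is feasible and the ratio is
\begin{equation}\label{eq:old-int}
(p+1)W+\ln\left(\frac{g(X)}{\opt}-p\right).
\end{equation}

We improve both the ratio and the time under the same hypotheses (Theorem \ref{thm:main}). In the integer case the unchanged algorithm achieves, within the same time bound, the ratio
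\begin{equation}\label{eq:new-int}
pW+H(D),\qquad D=\min\left\{d-p,\ W\left(\frac{g(X)}{\opt}-p\right)^{+}\right\}.
\end{equation}
Here $x^+=\max\{x,0\}$, and $H$ interpolates the harmonic numbers linearly. This bound never exceeds \eqref{eq:old-int}, and for $p=0$ it is at most $H(d)$ whatever the weights are. It is also optimal. For fixed integers $p\le d$ and fixed $W$, no algorithm with subexponentially many evaluations of $g$, evolutionary or not, achieves $pW+H(d-p)-\eps$ (Theorem \ref{thm:lower}).

For the running time, we show that the fitness function of \cite{Zhang} can keep GSEMO away from feasibility for $2^{\Omega(n)}$ iterations, even when $g$ is linear (Theorem \ref{thm:slow}). Rounding the uncovered utility on a logarithmic scale removes this obstacle. At the cost of a factor $1+\eps$ in the ratio, the expected time becomes
\[
O\big(\eps^{-2}n^2\ell\,(\min\{qk,n\}+\eps^{-1}\ell)\big),
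\]
which depends on $\beta$ only through its logarithm and does not depend on the weights. For real-valued $g$ the solution is exactly feasible, its ratio is at most $(1+\eps)(qW+1+\ln d)$, and the algorithm does not need to know $\delta$.

The upper bounds come from one idea. We attach to each amount of uncovered utility a \emph{price}, computed from the weights in $C^*$, at which further progress can always be bought. The price does not depend on how a solution was built, so the analysis survives when GSEMO replaces a solution by an unrelated one.

\subsection{Related Works}

The greedy algorithm has ratio $H(d)$ for weighted set cover \cite{Chvatal} and for integer-valued MinSubmC \cite{Wolsey}. Lamprou {\it et al.} \cite{Lamprou} analyze it for finding a cover of minimum size when a fraction-valued utility function is submodular up to an additive error. In our notation their ratio is $q+\ln d+O(1)$.

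Friedrich {\it et al.} \cite{Friedrich} proved a logarithmic ratio for GSEMO on set cover by following the most advanced individual whose cost is within a budget. Yu {\it et al.} \cite{Yu} turned this into a general theorem for the related algorithm SEIP. For sets of size at most $d$ they obtained the ratio $H(d)$, and slightly less with mutations of several bits. Qian {\it et al.} \cite{Qian} obtained $H(g(X))$ for integer-valued MinSubmC in pseudo-polynomial time. Crawford \cite{Crawford} treated real-valued MinSubmC with geometric bins and a special comparison rule. Her algorithm covers a fraction $1-\eps$ of the target with ratio $1+\ln(1/\eps)$ in expected time $O(n^3W^2\ln^2(1/\eps))$. Geometric rounding of objectives was used earlier by Laumanns {\it et al.} \cite{Laumanns}. We borrow this device, and show that it is compatible with exact feasibility, arbitrary weights and non-submodular utilities.

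For MinCDS in a graph of maximum degree $\delta_{\max}$, Guha and Khuller \cite{Guha} gave the ratio $H(\delta_{\max})+2$, and Ruan {\it et al.} \cite{Ruan} gave $\ln\delta_{\max}+2$. Du {\it et al.} \cite{Du} reached $(1+\eps)(1+\ln(\delta_{\max}-1))$ by adding several vertices at a time. GSEMO was shown to match the ratio of Ruan {\it et al.} in expected time $O(n^3)$ in \cite{Zhu,Zhang}.

Section \ref{sec:overview} describes GSEMO and our tracking lemma. Section \ref{sec:solve} constructs the prices, proves the upper and lower bounds, and specializes them to MinSubmC and MinCDS. Section \ref{sec:conclusion} lists what remains open.

\section{Overview of Algorithm Design and Analysis}\label{sec:overview}

\subsection{Overview of GSEMO}

We identify a subset of $X$ with its characteristic vector and call it an \emph{individual}. GSEMO minimizes two objectives. One is the weight $w$. The other is a \emph{fitness function} $f_1\geq0$ that vanishes exactly on the feasible sets. We write ${\bf x}\succeq{\bf y}$, and say that ${\bf x}$ is \emph{weakly better} than ${\bf y}$, if $f_1({\bf x})\le f_1({\bf y})$ and $w({\bf x})\le w({\bf y})$. We write ${\bf x}\succ{\bf y}$ if in addition one of these inequalities is strict.

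\begin{algorithm}[H]
\caption{{\sc GSEMO}}\label{alg:gsemo}
\begin{algorithmic}[1]
\STATE $P\leftarrow\{{\bf 0}\}$
\FOR{each iteration}
\STATE draw a parent ${\bf x}$ uniformly from $P$
\STATE obtain ${\bf x}'$ by flipping the bits of ${\bf x}$ independently, each with probability $1/n$
\IF{no ${\bf z}\in P$ satisfies ${\bf z}\succ{\bf x}'$}
\STATE $P\leftarrow\{{\bf z}\in P\colon{\bf x}'\not\succeq{\bf z}\}\cup\{{\bf x}'\}$
\ENDIF
\ENDFOR
\RETURN the feasible member of $P$, or $X$ if there is none
\end{algorithmic}
\end{algorithm}

Two properties of Algorithm \ref{alg:gsemo} are immediate. The \emph{population} $P$ has at most one member for each value of $f_1$. Also, once an individual has been generated, $P$ always contains a weakly better one. The \emph{time} needed to achieve ratio $\rho$ is the first iteration count at which the returned set would weigh at most $\rho\cdot\opt$; it then does so at all later iterations. Each iteration evaluates $g$ once. The default answer $X$ is needed only in one trivial case of Theorem \ref{thm:main}(b).

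\subsection{Single-Phase Price-Tracking Analysis}

The analysis in \cite{Zhang} uses two phases with different quality conditions. We use one condition, given by a bounded nonincreasing function $\psi\colon(0,\infty)\to[0,\infty)$. For an infeasible set $C$ and a set $B\subseteq X\setminus C$, the \emph{drop} of $B$ is $b_C(B)=f_1(C)-f_1(C\cup B)$. We call $B$ \emph{affordable} at $C$ if
\[
b_C(B)>0\qquad\mbox{and}\qquad w(B)\le\psi(f_1(C))\,b_C(B).
\]
The next lemma combines the tracking argument of \cite{Friedrich,Zhang} and \cite[Theorem 2]{Yu} with variable drift \cite{Johannsen}.

\begin{lemma}\label{lem:track}
Suppose that $f_1$ takes at most $L$ values, and put $N=f_1({\bf 0})$. Let $t\geq1$ be an integer and $\sigma\colon(0,\infty)\to[\frac12,\infty)$ a nondecreasing function. Assume that at every infeasible set $C$, the drops of the affordable sets of size at most $t$ add up to at least $\sigma(f_1(C))$. Then the expected number of iterations until $P$ contains a feasible individual of weight at most $\int_0^N\psi(u)\,du$ is at most
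\[
eLn^t\int_0^N\frac{du}{\sigma(u)}.
\]
\end{lemma}

\begin{proof}
Call ${\bf x}$ \emph{good} if $f_1({\bf x})\le N$ and $w({\bf x})\le\int_{f_1({\bf x})}^N\psi(u)\,du$. The individual ${\bf 0}$ is good, and so is any individual that is weakly better than a good one. Hence the smallest $f_1$-value $I$ of a good member of $P$ is well defined and never increases. It suffices to bound the expectation of the first time $T$ at which $I=0$.

Suppose that $I>0$, and let $C\in P$ be good with $f_1(C)=I$. Let $B$ be affordable at $C$, with size at most $t$ and drop $b$. Then $w(B)\le\psi(I)b\le\int_{I-b}^I\psi(u)\,du$, so $C\cup B$ is good. The next iteration selects $C$ and flips exactly the bits of $B$ with probability at least
\[
\frac1L\,n^{-|B|}\left(1-\frac1n\right)^{n-1}\geq\frac1{eLn^t}.
\]
In that event $I$ falls by at least $b$, and $J=\int_0^Idu/\sigma(u)$ falls by at least $b/\sigma(I)$. The events for different $B$ are disjoint. Thus, whatever the history, the expected decrease of $J$ in one iteration is at least $1/(eLn^t)$ while $I>0$. Summing over all iterations gives
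\[
\int_0^N\frac{du}{\sigma(u)}\geq\sum_{s\geq0}\frac{\Pr(T>s)}{eLn^t}=\frac{\mathbb E[T]}{eLn^t}.\qedhere
\]
\end{proof}

\section{Solving MinGC}\label{sec:solve}

Section \ref{sec:price} constructs the prices, and Section \ref{sec:main} uses them to analyze GSEMO. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:further} the special cases.

\subsection{Prices and the Greedy Algorithm}\label{sec:price}

Fix an instance that satisfies (i) and (ii). We measure utility in units of $\delta$. For a set $C$, define its \emph{residual} $r(C)$ and the \emph{gains} $a_v$ at $C$ by
\[
r(C)=\frac{g(X)-g(C)}\delta,\qquad a_v=\frac{\Delta_vg(C)}\delta\in\{0\}\cup[1,d].
\]
Let $C$ be infeasible. Condition (i) gives an element with $1\le a_v\le r(C)$, so
\begin{equation}\label{eq:gap}
r(C)\geq1 .
\end{equation}
If the elements in (ii) are added in order, then $v_i$ lowers the residual by at most $\min\{a_{v_i}+q,d\}$, and the final residual is zero. Therefore
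\begin{equation}\label{eq:key}
r(C)\le qk+\sum_{v\in C^*}\min\{a_v,d-q\}.
\end{equation}

Let $\phi\colon(0,\infty)\to[1,\infty)$ be nondecreasing, and put $h(x)=\int_0^xdu/\phi(u)$. In the applications, $\phi(a)$ is the part of a gain $a$ that survives rounding. We use three choices of $\phi$, for which $h$ is one of
\[
H(x)=\int_0^x\frac{du}{\lceil u\rceil},\quad
\Lambda(x)=\int_0^x\frac{du}{\max\{1,u\}},\quad
\bar H(x)=\int_0^x\frac{du}{\max\{1,\lfloor u\rfloor\}}.
\]
We have $H\le\Lambda\le\bar H$, and all three equal $x$ on $[0,1]$. For $x\geq1$ we have $\Lambda(x)=1+\ln x$ and $\bar H(x)=1+H(x-1)$.

To define the prices, imagine that $qk$ units of utility are sold at price $W$, and that each $v\in C^*$ sells $d-q$ further units, the $u$-th of them at price $w(v)/\phi(u)$. For $0<\theta\le W$, the amount sold at price at least $\theta$ is
\[
\mu(\theta)=qk+\sum_{v\in C^*}\mathrm{length}\left\{u\in(0,d-q]\colon\frac{w(v)}{\phi(u)}\geq\theta\right\}.
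\]
For $y>0$, the \emph{price} at residual $y$ is
\[
\pi(y)=\sup\{\theta\in(0,W]\colon\mu(\theta)\geq y\},
\]
where $\sup\emptyset=0$. Both $\mu$ and $\pi$ are nonincreasing, and $\pi(y)=W$ for $y\le qk$. An element $v\in X$ is \emph{$y$-cheap} at $C$ if $a_v>0$ and $w(v)\le\pi(y)\phi(a_v)$.

The first lemma says that cheap elements are available at every infeasible set, and that a slightly higher price makes them plentiful.

\begin{lemma}\label{lem:cheap}
Let $C$ be infeasible and $0<y\le r(C)$. Then some element is $y$-cheap at $C$. If $y>qk$, the gains of the $y$-cheap elements add up to more than $r(C)-y$.
\end{lemma}

\begin{proof}
If $y\le qk$, then $\pi(y)=W$, so every element of positive gain is $y$-cheap. There is one by (i).

Let $y>qk$, and let $A$ consist of the elements of $C^*$ that have positive gain and are not $y$-cheap. We claim that
\begin{equation}\label{eq:notcheap}
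qk+\sum_{v\in A}\min\{a_v,d-q\}<y.
\end{equation}
This is clear if $A=\emptyset$. Otherwise $\theta=\min_{v\in A}w(v)/\phi(a_v)$ satisfies $\pi(y)<\theta\le W$, and hence $\mu(\theta)<y$. For $v\in A$ and $0<u\le\min\{a_v,d-q\}$ we have $w(v)/\phi(u)\geq w(v)/\phi(a_v)\geq\theta$. So the left side of \eqref{eq:notcheap} is at most $\mu(\theta)$, which proves the claim.

By \eqref{eq:key} and \eqref{eq:notcheap}, the $y$-cheap elements of $C^*$ have total gain greater than $r(C)-y\geq0$. In particular, there is at least one.
\end{proof}

The second lemma bounds the total price.

\begin{lemma}\label{lem:total}
Let $N>0$ and $D=\min\{d-q,\,W(N/\opt-q)^+\}$. Then
\[
\int_0^N\pi(y)\,dy\le\big(qW+h(D)\big)\opt.
\]
\end{lemma}

\begin{proof}
Computing the area of $\{(y,\theta)\in(0,N]\times(0,W]\colon\mu(\theta)\geq y\}$ in two ways gives $\int_0^N\pi(y)\,dy=\int_0^W\min\{N,\mu(\theta)\}\,d\theta$. Since $k\le\opt$, every $\theta_0\in[0,W]$ therefore satisfies
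\begin{align}
\int_0^N\pi(y)\,dy&\le\theta_0N+\int_{\theta_0}^W\mu(\theta)\,d\theta\nonumber\\
&\le\theta_0N+q(W-\theta_0)\opt+\sum_{v\in C^*}\int_0^{d-q}\left(\frac{w(v)}{\phi(u)}-\theta_0\right)^+du.\label{eq:dual}
\end{align}
The choice $\theta_0=0$ yields the bound $(qW+h(d-q))\opt$.

Now put $x=W(N/\opt-q)$. If $x\le0$, then $\int_0^N\pi(y)\,dy\le WN\le qW\opt$. If $x>0$, take $\theta_0=W/\phi(x)$. As $\theta_0\geq w(v)/\phi(x)$, the integral for $v$ in \eqref{eq:dual} is at most
\[
w(v)\int_0^x\left(\frac1{\phi(u)}-\frac1{\phi(x)}\right)du=w(v)\left(h(x)-\theta_0\Big(\frac N{\opt}-q\Big)\right).
\]
When we sum over $C^*$, the terms containing $\theta_0$ cancel, and \eqref{eq:dual} is at most $(qW+h(x))\opt$. The lemma is the smaller of the two bounds.
\end{proof}

\begin{remark}
{\rm The two lemmas also sharpen the greedy bound in \cite[Theorem 3.1]{Zhang}. Take $h=H$ in the integer case and $h=\Lambda$ otherwise, so that $\phi(a_v)=a_v$ for every positive gain. By Lemma \ref{lem:cheap}, an element maximizing $a_v/w(v)$ at $C$ has $w(v)\le\pi(r(C))a_v\le\int_{r(C)-a_v}^{r(C)}\pi(y)\,dy$. Summing over the greedy steps gives the ratio $qW+h(D)$, with $N=g(X)/\delta$.}
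\end{remark}

\subsection{GSEMO on MinGC}\label{sec:main}

We consider two fitness functions. The \emph{uniform fitness} is
\[
f_1({\bf x})=\lfloor r({\bf x})\rfloor.
\]
The \emph{logarithmic fitness} with parameter $\eps\in(0,1]$ is zero on feasible sets, and on infeasible sets it is
\[
f_1({\bf x})=\frac1\delta(1+\eta)^{\lfloor\log_{1+\eta}(g(X)-g({\bf x}))\rfloor},\qquad\eta=\frac{\eps^2}{36n}.
\]

\begin{remark}
{\rm Scaling $f_1$ by a positive constant does not affect a run of GSEMO. So the uniform fitness gives the algorithm of \cite{Zhang}, and the logarithmic fitness can be used without knowing $\delta$. By \eqref{eq:gap}, the uniform fitness vanishes only on feasible sets. Thus the solutions called nearly feasible in \cite{Zhang} are in fact feasible.}
\end{remark}

\begin{lemma}\label{lem:size}
The uniform fitness takes at most $\beta+1$ values. The logarithmic fitness takes $O(\eps^{-2}n\ell)$ values.
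\end{lemma}

\begin{proof}
The first statement is clear. By \eqref{eq:gap}, every positive residual lies in $[1,\beta+1)$. So the logarithmic fitness has at most $\log_{1+\eta}(\beta+1)+2=O(\ell/\eta)$ positive values.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a MinGC instance satisfying {\rm(i)} and {\rm(ii)}, and let $0<\eps\le1$. For the fitness in use, put $N=f_1({\bf 0})\le g(X)/\delta$ and
\[
D=\min\left\{d-q,\ W\left(\frac N{\opt}-q\right)^+\right\}.
\]
\begin{itemize}
\item[{\rm(a)}] Let $\rho=qW+H(D)$ in the integer case and $\rho=qW+\bar H(D)$ otherwise. With the uniform fitness, GSEMO finds a feasible solution with ratio $\rho$ in expected time $O(n\beta^2)$, and one with ratio $(1+\eps)\rho$ in expected time $O\big(n\beta(qk+\eps^{-1}\ell)\big)$.
\item[{\rm(b)}] Let $\rho=qW+H(D)$ in the integer case and $\rho=qW+\Lambda(D)$ otherwise. With the logarithmic fitness, GSEMO finds a feasible solution with ratio $(1+\eps)\rho$ in expected time
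\[
O\big(\eps^{-2}n^2\ell\,(\min\{qk,n\}+\eps^{-1}\ell)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $qk\geq n$, then every set weighs at most $nW\le qW\opt$, and (b) holds from the start. So in (b) we assume $qk<n$.

Choose $\phi$ so that $\rho=qW+h(D)$, and let $\pi$ be the corresponding price. Put $\tau=0$ for the first assertion of (a), and $\tau=\eps/6$ for the other two assertions. We apply Lemma \ref{lem:track} with $t=1$ and
\[
\psi(u)=\frac{\pi((1-2\tau)u)}{1-\tau}.
\]
As $\tau\le1/6$, we have $(1-\tau)(1-2\tau)\geq1-3\tau\geq1/(1+6\tau)$. Lemma \ref{lem:total} then gives
\begin{equation}\label{eq:budget}
\int_0^N\psi(u)\,du\le(1+6\tau)\int_0^N\pi(y)\,dy\le(1+6\tau)\rho\cdot\opt.
\end{equation}

Fix an infeasible set $C$. Write $j=f_1(C)$, $y=(1-2\tau)j$ and $b_v=b_C(\{v\})$, and note that $0<y\le j\le r(C)$. Call $v$ \emph{visible} if $a_v>0$ in case (a), and if $a_v\geq\tau j/n$ in case (b). The first claim says that rounding does little harm to a visible element.

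{\bf Claim 1.} If $v$ is visible and $y$-cheap, then $\{v\}$ is affordable and $b_v\geq a_v/2$.

In case (a), since $a_v\geq1$,
\[
b_v=\lfloor r(C)\rfloor-\lfloor r(C)-a_v\rfloor\geq\lfloor a_v\rfloor=\phi(a_v)\geq a_v/2 .
\]
In case (b) we have $f_1(C\cup\{v\})\le r(C)-a_v$ and $r(C)<(1+\eta)j$, where $\eta=\tau^2/n$. Hence
\[
b_v\geq a_v-\frac{\tau^2j}n\geq(1-\tau)a_v=(1-\tau)\phi(a_v).
\]
In both cases $b_v\geq a_v/2>0$ and $w(v)\le\pi(y)\phi(a_v)\le\pi(y)b_v/(1-\tau)=\psi(j)b_v$. This proves Claim 1.

{\bf Claim 2.} The total gain of the visible $y$-cheap elements is at least $1$. If $y>qk$, it is also at least $\tau j$.

Suppose that $y>qk$. By Lemma \ref{lem:cheap}, the $y$-cheap elements have total gain greater than $r(C)-y\geq2\tau j$. The elements that are not visible contribute at most $\tau j$. The remaining gain is greater than $\tau j\geq0$, and a positive sum of gains is at least $1$.

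Suppose that $y\le qk$. Lemma \ref{lem:cheap} gives a $y$-cheap element $v$, and $a_v\geq1$. In case (a) it is visible by definition. In case (b) we have $j\le\frac32qk<\frac32n$, so $\tau j/n<1$ and $v$ is again visible. This proves Claim 2.

The inequality $j>2qk$ implies $y>qk$. By the two claims, the hypothesis of Lemma \ref{lem:track} therefore holds with
\[
\sigma(u)=\begin{cases}\frac12,&u\le2qk,\\[2pt] \frac12\max\{1,\tau u\},&u>2qk.\end{cases}
\]
For $\tau=0$ we have $\int_0^Ndu/\sigma(u)=2\beta$. For $\tau=\eps/6$ we have $\tau N\le\beta$, and so
\[
\int_0^N\frac{du}{\sigma(u)}\le4qk+\frac2\tau\Lambda(\tau N)\le4qk+\frac{12\ell}\eps .
\]
Lemmas \ref{lem:track} and \ref{lem:size} now give the three time bounds, and \eqref{eq:budget} gives the ratios.
\end{proof}

\begin{remark}
{\rm The ratio in (a) is at most that of \cite{Zhang} on every instance. As in \cite[Theorem 3.1]{Zhang}, we read the logarithms in \eqref{eq:old-real} and \eqref{eq:old-int} as $\ln^+x=\ln\max\{1,x\}$. Splitting the integral at $c$ shows that $\Lambda(cx)\le c+\ln^+x$ for all $c>0$ and $x\geq0$. In the integer case, take $c=W$ and $x=(g(X)/\opt-p)^+$. In general, put $x=(\beta/\opt-q-2)^+$. Then
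\[
\bar H(D)\le\bar H(2W+Wx)\le2W+\Lambda(Wx)\le2W+\frac W\delta+\ln^+(\delta x),
\]
which gives \eqref{eq:old-real} with the larger denominator $\opt$ in place of $\opt-\delta$.}
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

For fixed $d$ we have $\beta\le dn$, so in the integer case GSEMO achieves $pW+H(d-p)$ in expected time $O(n^3)$. We now show that this is the exact threshold. As in other lower bounds for value oracles, such as \cite{Svitkina}, we hide a random set. The task is to do so with bounded integer profits and with no loss in either term of the ratio.

\begin{theorem}\label{thm:lower}
Fix integers $d\geq1$ and $0\le p\le d$, and reals $W\geq1$ and $\eps>0$. Put $\rho=pW+H(d-p)$. There is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm that is given $w$ and accesses $g$ through at most $2^{cn}$ evaluations has, on some instance, probability at most $2^{-cn}$ of returning a feasible set of weight at most $(\rho-\eps)\opt$. The instance has $n$ elements, weights in $[1,W]$ and integer marginal profits at most $d$, and it satisfies {\rm(i)} and {\rm(ii)}.
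\end{theorem}

\begin{proof}
No feasible set weighs less than $\opt$, so we may assume $\rho>1$. Choose a rational $\alpha$ with $0<\alpha\le\rho-1$ and $(\rho-\eps)(1+\alpha)<\rho$. Choose a positive integer $M$ with $M^\alpha\geq2^{2+\alpha}$. Let $K\geq3$ be any multiple of $(d-p)!$ for which $m=\alpha K$ is an integer, and put
\[
s_0=\lceil\rho\rceil K,\qquad s_1=s_0+(p+1)K.
\]
The ground set is $X=Y\cup Z$, where $Y$ has $Ms_1$ elements of weight $1$ and $Z$ has $pK$ elements of weight $W$. The quotient $n/K$ does not depend on $K$. Let $S\subseteq Y$ have size $K+m$, and note that $K+m\le\rho K$. To a set $C$ we attach three counters
\[
x=(|C\cap S|-m)^+,\qquad y=|C\cap Y|-x,\qquad z=|C\cap Z|.
\]
Adding an element to $C$ raises one counter by $1$ and leaves the other two unchanged.

Consider an array with $K$ columns and with rows numbered $1,\ldots,d-p$. Cut row $i$ into $K/i$ \emph{segments} of $i$ consecutive cells. List all $KH(d-p)$ segments row by row, from row $d-p$ down to row $1$, and from right to left inside each row. A cell is \emph{covered} by $C$ if it lies in one of the $x$ leftmost columns or in one of the first $y$ segments. Let $g_1(C)$ be the number of covered cells, and define
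\[
g_2(C)=\min\{pK,\ px+z+(y-s_0)^+\},\qquad g_S=g_1+g_2.
\]
The marginal profits of $g_1$ lie in $\{0,\ldots,d-p\}$, and those of $g_2$ lie in $\{0,\ldots,p\}$. Moreover $g_S(\emptyset)=0$ and $g_S(S)=g_S(X)=dK$.

{\bf Claim 1.} The function $g_S$ satisfies (i), and it satisfies (ii) with $S$ in the role of $C^*$.

We first show that for $v\in S\setminus C$, the profit $\Delta_vg_1(C)$ equals the largest number of uncovered cells in a column. Both numbers are zero if the first $y$ segments exhaust the array. Otherwise the cells outside these segments form rows $1,\ldots,i-1$ and a nonempty left part of row $i$, for some $i$. Hence column $x+1$ has the most uncovered cells. If $v$ raises $x$, it covers this column. If $v$ raises $y$, then $x=0$, and both the next segment and column $1$ have exactly $i$ uncovered cells.

The largest number of uncovered cells in a column cannot increase as $C$ grows, and a marginal profit of $g_2$ can increase by at most $p$. So (ii) holds for every order of $S\setminus C$. For (i), if some cell is uncovered, then $S\not\subseteq C$ and every element of $S\setminus C$ has positive profit. If $g_2(C)<pK$, then $Z\not\subseteq C$ and every element of $Z\setminus C$ has positive profit. This proves Claim 1.

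{\bf Claim 2.} Every feasible set with $x=0$ weighs at least $\rho K$, and $S$ is optimal.

Let $C$ be feasible. If $y>s_0$, then $w(C)>\rho K\geq w(S)$. So assume $y\le s_0$, which forces $z\geq p(K-x)$. If $x=0$, all segments are needed, and
\[
w(C)=y+Wz\geq KH(d-p)+pKW=\rho K\geq w(S).
\]
Now let $x\geq1$, so that $|C\cap S|=x+m$. If $p\geq1$ or $x=K$, then $w(C)\geq x+m+(K-x)=w(S)$. In the remaining case $p=0$ and $x<K$. The $K-x$ rightmost cells of row $1$ must then be covered by segments, and only $x$ segments come after them in the list. Thus $w(C)=x+y\geq KH(d)=\rho K\geq w(S)$. This proves Claim 2.

Define $g_0$ by the same formulas as $g_S$, but with $x=0$ and $y=|C\cap Y|$ for every $C$. This function does not depend on $S$. Say that $C$ \emph{exposes} $S$ if $|C\cap Y|<s_1$ and $|C\cap S|>m$.

{\bf Claim 3.} If $C$ does not expose $S$, then $g_S(C)=g_0(C)$. A fixed set $C$ exposes a uniformly random $S$ with probability at most $2^{-K}$.

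If $|C\cap S|\le m$, the two functions use the same counters. If $|C\cap Y|\geq s_1$, then $y\geq s_0+pK$ for both, and both values are $dK$. For the second statement, let $|C\cap Y|<s_1$ and draw the elements of $S$ one at a time. Any $m$ specified draws all fall in $C$ with probability at most $M^{-m}$. So the probability of exposure is at most
\[
\binom{K+m}mM^{-m}\le2^{(1+\alpha)K}2^{-(2+\alpha)K}=2^{-K}.
\]
This proves Claim 3.

Put $c=K/(3n)$. Fix the random choices of the algorithm and run it on $g_0$. This determines at most $2^{K/3}$ queries and one output, all independent of $S$. The probability that one of these sets exposes a random $S$ is at most $(2^{K/3}+1)2^{-K}\le2^{-cn}$. If none does, the run on $g_S$ is identical, and its output $C$ has $|C\cap Y|\geq s_1$ or $x=0$. By Claim 2, either $C$ is infeasible or
\[
w(C)\geq\rho K>(\rho-\eps)(K+m)=(\rho-\eps)\opt.
\]
Averaging over the random choices of the algorithm, we find a set $S$ for which the success probability is at most $2^{-cn}$.
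\end{proof}

The next theorem shows that Theorem \ref{thm:main}(b) needs the change of rounding. We use the edge-isoperimetric inequality of the hypercube: at least $m(n-\log_2m)$ edges leave any set of $m$ vertices of $\{0,1\}^n$ \cite{Harper,Hart}.

\begin{theorem}\label{thm:slow}
Let $X=\{v_1,\ldots,v_n\}$ and $g(C)=w(C)=\sum_{v_i\in C}2^{i-1}$. With probability at least $1-2^{-n/16}$, the population of GSEMO with the uniform fitness contains no feasible individual during the first $\lfloor2^{n/16}\rfloor-1$ iterations.
\end{theorem}

\begin{proof}
The only feasible set is $X$. No individual is weakly better than a different one, so $P$ consists of all individuals generated so far. Let $P_m$ be the population when it has $m$ members, and put $Q_m=\sum_{C\in P_m}2^{|C|}$.

Let $m\le2^{n/2}$ and condition on $P_m$. At least $mn/2$ edges leave $P_m$, and an iteration follows each of them with probability at least $1/(emn)$. So the offspring is new with probability at least $1/(2e)$. The offspring $C'$ of a parent $C$ has $\mathbb E[2^{|C'|}]\le(1+1/n)^n2^{|C|}\le e2^{|C|}$. Hence the first new offspring has $\mathbb E[2^{|C'|}]\le2e^2Q_m/m\le15Q_m/m$, and
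\[
\mathbb E[Q_{m+1}]\le\left(1+\frac{15}m\right)\mathbb E[Q_m]\le\left(\frac{m+1}m\right)^{15}\mathbb E[Q_m].
\]
Since $Q_1=1$, we get $\mathbb E[Q_m]\le m^{15}$. For $m=\lfloor2^{n/16}\rfloor$, Markov's inequality gives $\Pr(X\in P_m)\le m^{15}2^{-n}\le2^{-n/16}$. After $m-1$ iterations the population is contained in $P_m$.
\end{proof}

This instance has $p=0$, $\delta=1$ and $\ell=O(n)$. With the logarithmic fitness and $\eps=1$, the proof of Theorem \ref{thm:main}(b) puts a feasible individual into $P$ in expected time $O(n^4)$.

\subsection{Further Discussion}\label{sec:further}

For MinSubmC we have $p=0$ and $d=\max_vg(\{v\})/\delta$. In the integer case, Theorem \ref{thm:main}(a) gives GSEMO the greedy ratio $H(d)$ of Wolsey \cite{Wolsey} for arbitrary weights, where \eqref{eq:old-int} gives $W+\ln(g(X)/\opt)$. For real-valued functions, Theorem \ref{thm:main}(b) gives a feasible solution with ratio $(1+\eps)(1+\ln d)$ in expected time $O(\eps^{-3}n^2\ell^2)$.

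We turn to MinCDS. Let $G=(V,E)$ be a connected graph with $n$ vertices, unit weights and maximum degree $\delta_{\max}\geq3$. A vertex is \emph{dominated} by $C$ if it lies in the closed neighborhood $\Gamma[C]$. The set $C$ is a \emph{connected dominating set} (CDS) if $\Gamma[C]=V$ and $G[C]$ is connected. A minimum CDS $C^*$ spans at least $k-1$ edges, so $n-k\le\delta_{\max}k-2(k-1)$, that is,
\begin{equation}\label{eq:cds-size}
n-2\le(\delta_{\max}-1)k .
\end{equation}

Let $\kappa(C)$ be the number of components of $G[C]$, and let $\nu(C)$ be the number of undominated vertices. A \emph{cluster} is a component of the spanning subgraph formed by the edges with an end in $C$. The one-vertex clusters are exactly the undominated vertices. Let $\omega(C)$ count all clusters, and let $\omega'(C)=\omega(C)-\nu(C)$ count the nontrivial ones. The utility function of \cite{Ruan} is $g=n-\kappa-\omega$, with residual $r=\kappa+\omega-2$. It is monotone, its feasible sets are the connected dominating sets, and it satisfies (i) and (ii) with $p=1$ (see \cite{Ruan} or \cite[Lemmas 3.1 and 4.1]{Zhu}).

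For $v\notin C$, let $c_v$ be the number of components of $G[C]$ adjacent to $v$. Let $e_v$ be the number of clusters, other than its own, that contain a neighbor of $v$. The gain of $v$ is then $a_v=c_v-1+e_v$.

\begin{lemma}\label{lem:cds}
For every set $C$ and every CDS $A$,
\[
\sum_{v\in A\setminus C}a_v\geq\omega(C)+\omega'(C)-2+\sum_{v\in A\setminus C}(c_v-1)^+ .
\]
In particular, $\sum_{v\in V\setminus C}a_v\geq r(C)$.
\end{lemma}

\begin{proof}
We omit the argument $C$. Let $\omega_1$ clusters meet $A$. A nontrivial cluster contains the closed neighborhood of a vertex of $C$, so it meets $A$. Hence exactly $\omega_1-\omega'$ vertices of $A\setminus C$ have $c_v=0$.

Choose $\omega_1-1$ edges of $G[A]$ that join the clusters meeting $A$ into a tree. Each of the other clusters is a single vertex, and we attach it by one edge to $A$. The chosen edges form a tree on all clusters. Their ends lie outside $C$, and chosen edges at a common vertex lead to different clusters. Therefore
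\[
\sum_{v\in A\setminus C}e_v\geq2(\omega_1-1)+(\omega-\omega_1).
\]
Adding $\sum_{v\in A\setminus C}(c_v-1)=\sum_{v\in A\setminus C}(c_v-1)^+-(\omega_1-\omega')$ proves the first statement.

For the second, add the vertices of $\Gamma[C]\setminus C$ to $G[C]$ one at a time, each with its edges to $C$. This turns $\kappa$ components into $\omega'$, and $v$ lowers the count by at most $c_v-1$. So $\sum_{v\in V\setminus C}(c_v-1)^+\geq\kappa-\omega'$, and we take $A=V$.
\end{proof}

The first part of the next theorem concerns the fitness used in \cite{Zhu,Zhang}. The second uses a different fitness and mutations of several bits. The idea of cutting $C^*$ into small connected pieces, in Claim 3 below, is due to Du {\it et al.} \cite{Du}. Claim 2 is what brings the additive constant below $1$.

\begin{theorem}\label{thm:cds}
Consider MinCDS with $\delta_{\max}\geq3$, and let $0<\eps\le1$.
\begin{itemize}
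\item[{\rm(a)}] With $f_1=\kappa+\omega-2$, GSEMO achieves ratio $1+H(\delta_{\max}-2)$ in expected time $O(n^3)$, and $1+\eps$ times this ratio in expected time $O(\eps^{-1}n^2\log n)$.
\item[{\rm(b)}] With $f_1=\nu+2\kappa-2$, for every integer $t\geq2$, GSEMO achieves ratio
\[
\ln(\delta_{\max}-1)+\frac65-\ln\frac54+O\left(\frac{\log t}t\right)
\]
in expected time $O(n^{2t+2})$. The implied constants are absolute. In particular, it achieves $\ln(\delta_{\max}-1)+0.98$ in expected polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), apply Theorem \ref{thm:main}(a) with $q=W=1$ and $N=\beta=n-2$. By \eqref{eq:cds-size} we have $D\le\delta_{\max}-2$. It remains to remove the term $qk$ from the second time bound. In the case $y\le qk$ of Claim 2 of that proof, every element of positive gain is visible and $y$-cheap. By Lemma \ref{lem:cds}, these elements have total gain at least $j$. So we may take $\sigma(u)=\frac12\max\{1,\tau u\}$ for all $u$, and (a) follows.

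For (b), note that $f_1$ takes values in $\{0,\ldots,2n\}$, vanishes exactly on the connected dominating sets, and has $f_1({\bf 0})=n-2$. Fix a set $C$ that is not a CDS, and put $x=f_1(C)/k$. The \emph{density} of a nonempty set $B\subseteq V\setminus C$ is $b_C(B)/|B|$.

{\bf Claim 1.} Some set of size at most $2$ has density at least $1$.

If $C=\emptyset$, take a vertex of degree at least $2$. If $C\neq\emptyset$ and $\nu(C)>0$, take a dominated vertex with an undominated neighbor. Otherwise $C$ is dominating and disconnected. Then two components of $G[C]$ can be joined by at most two vertices, and their drop is at least $2$.

{\bf Claim 2.} If $x>1$, some set of size at most $4$ has density at least $5/4$.

A vertex with $c_v\geq2$ has drop at least $2$, so assume that $c_v\le1$ for all $v\notin C$. Then $\omega'=\kappa$, and hence $\omega+\omega'-2=f_1(C)>k$. Lemma \ref{lem:cds} with $A=C^*$ gives a vertex $v$ with $a_v\geq2$, which means $e_v\geq3-c_v$. Choose $3-c_v$ neighbors of $v$ in distinct clusters other than that of $v$. They lie outside $C$. Suppose that $s$ of them are dominated, and let $B$ consist of these $s$ vertices and $v$.

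The connected set $B$ is adjacent to $c_v+s$ distinct components of $G[C]$. It newly dominates the other $3-c_v-s$ chosen neighbors, and also $v$ if $c_v=0$. Its drop is therefore at least
\[
2(c_v+s-1)+(3-c_v-s)+(1-c_v)=s+2 .
\]
As $|B|=s+1\le4$, Claim 2 follows.

{\bf Claim 3.} If $x>1$, some set of size at most $2t$ has density at least $\max\{x-2,\frac{tx-2}{t+1}\}$.

We use the formula $b_C(B)=f_1(C)-f_1(C\cup B)$ also when $B$ meets $C$. For a nonempty connected set $B$,
\[
b_C(B)=|\Gamma[B]\setminus\Gamma[C]|+2\big(c(B,C)-1\big),
\]
where $c(B,C)$ counts the components of $G[C]$ that meet $\Gamma[B]$. If $A$ is connected, every component of $G[C\cup A]$ except the one containing $A$ is a component of $G[C]$. Hence $b_{C\cup A}(B)\le b_C(B)+2$. Now let $B_1,\ldots,B_m$ be nonempty connected sets with union $C^*$ such that each $B_1\cup\cdots\cup B_i$ is connected. Adding them in order gives a CDS, so
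\begin{equation}\label{eq:pieces}
\sum_{i=1}^mb_C(B_i)\geq f_1(C)-2(m-1).
\end{equation}
Taking the $B_i$ to be single vertices, we find a vertex with drop at least $x-2$.

For the other bound, root a spanning tree of $G[C^*]$. While at least $t$ edges remain, take a lowest vertex $z$ with at least $t$ edges below it. Each branch at $z$, consisting of an edge to a child and everything below that child, has at most $t$ edges. So some union of branches has between $t$ and $2t-1$ edges. Cut off this piece, leaving $z$ also in the remaining tree. Let $B_1$ be the vertex set of the final remainder, and let $B_2,\ldots,B_m$ be those of the pieces in reverse order of removal. These sets qualify for \eqref{eq:pieces}, each has at most $2t$ vertices, $m-1\le k/t$, and $\sum_i|B_i|=k+m-1$. Thus some $i$ satisfies
\[
\frac{b_C(B_i)}{|B_i|}\geq\frac{xk-2k/t}{k+k/t}=\frac{tx-2}{t+1}>0.
\]
Removing the vertices of $C$ from a set of positive drop does not change the drop and leaves the set nonempty. This proves Claim 3.

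Let $F_0(x)=1$ for $x\le1$ and $F_0(x)=5/4$ for $x>1$, and put
\[
F_t(x)=\max\left\{F_0(x),\,x-2,\,\frac{tx-2}{t+1}\right\},\qquad F_\infty(x)=\max\{F_0(x),x\}.
\]
By the three claims, Lemma \ref{lem:track} applies with sets of size at most $2t$, with $\psi(u)=1/F_t(u/k)$ and with $\sigma\equiv1$. The expected time is $O(n^{2t+2})$. By \eqref{eq:cds-size}, the ratio is at most $\int_0^{\delta_{\max}-1}dx/F_t(x)$. We compare this with
\[
\int_0^{\delta_{\max}-1}\frac{dx}{F_\infty(x)}=1+\frac15+\ln\frac{\delta_{\max}-1}{5/4}.
\]
We have $0\le F_\infty(x)-F_t(x)\le\min\{2,(x+2)/t\}$ and $F_t(x)\geq(x+2)/5$. So the two integrals differ by at most
\[
25\int_0^\infty\min\left\{\frac2{(x+2)^2},\frac1{t(x+2)}\right\}dx=\frac{25(1+\ln t)}t .
\]
Since $\frac65-\ln\frac54<0.977$, a sufficiently large constant $t$ gives the last assertion.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Zhang {\it et al.}, the approximation threshold of integer-valued MinGC in the value oracle model is $pW+H(d-p)$, and GSEMO attains it. Logarithmic rounding makes the running time polynomial in $n$, $1/\eps$ and $\log\beta$, also for real-valued utilities, at the cost of a factor $1+\eps$.

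Some questions are not settled here. The hard instances in Theorem \ref{thm:lower} need not be submodular even when $p=0$, so the theorem makes no claim about MinSubmC or MinCDS. For real-valued utilities with integral $q$ and $d$, the upper bound $qW+\Lambda(d-q)$ and the lower bound $qW+H(d-q)$ differ by less than $0.43$, and we do not know the exact threshold. Finally, the exponent needed for the constant $0.98$ in Theorem \ref{thm:cds}(b) is very large, and it would be useful to reach a similar ratio with single-bit mutations.

\end{document}
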